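\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\lz}{\mathcal{T}^{\mathrm{LZ}}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A necessary and sufficient condition for universality\\ of the LZ78 transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine exactly which sequential probability assignments have
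a universal LZ78 transform. Ding, Gorle, Jeong, Sagan and Weissman proved that
the transform is universal on individual sequences if its base model has
sublinear worst-case zero-order regret. We first attach to an arbitrary base
model an explicit weighted sum of regrets, $\Psi_\eps(N)$. Their hypothesis is
equivalent to $\Psi_\eps(N)=O(1)$ for all $\eps>0$. We prove that the transform
is universal if and only if $\Psi_\eps(N)=o(\log N)$ for all $\eps>0$. Next, we
show that there is no intermediate behavior. Either the transform competes,
uniformly over inputs, with all machines having $n^{o(1)}$ states, or it suffers
linear regret against a single i.i.d.\ law on some sequence. In the second case
no number of further applications of the transform gives a universal model.
Finally, we show that a base model with almost surely infinite log loss on every
non-degenerate i.i.d.\ source can have a universal transform, and that the
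transform of a universal model need not be universal.
\end{abstract}

\section{Universality of the Lempel-Ziv (LZ) Transform}

The LZ78 transform of \cite{ding} builds a probability model by running a
separate copy of a base model at each node of the LZ78 parsing tree. The main
theorem of \cite{ding} gives a condition on the base model under which the
result does as well as every finite-state model. Here we replace that sufficient
condition by one that is also necessary. Nothing is assumed about the form of
the base model.

\subsection{Background}

\subsubsection{Sequential Probability Assignment (SPA)}

\paragraph{Notation and Definitions}
The alphabet is $\Acal=\{0,\dots,A-1\}$, with $A\ge2$, and logarithms are to
base $2$. We write $\xv$ for an infinite sequence and $x^n$ for its first $n$
symbols. A finite word $y$ has length $|y|$ and contains the symbol $a$ exactly
$\Ncal(a|y)$ times. A probability mass function (PMF) $p$ on $\Acal$ is
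identified with the i.i.d.\ law $p(y)=\prod_t p(y_t)$, and $\mathbf 1_a$ is the
point mass at $a$.

\begin{definition}[SPA and Log Loss]
A SPA $q$ specifies a PMF $q(\cdot|y)$ on $\Acal$ for each word $y$. We set
\[
q(x^n)\triangleq\prod_{t=1}^n q(x_t|x^{t-1}),\qquad
\Lcal(q,x^n)\triangleq\frac1n\log\frac1{q(x^n)},\qquad
\Lcal(q,\xv)\triangleq\limsup_{n\to\infty}\Lcal(q,x^n).
\]
\end{definition}

\begin{definition}[Zero-Order Regret]
The empirical entropy of a nonempty word $y$ is
$\mu_0(y)\triangleq\min_p\Lcal(p,y)$, the minimum being over PMFs. The
worst-case zero-order regret of $q$, per symbol, is
\[
\xi_q(m)\triangleq\max_{y\in\Acal^m}\bigl(\Lcal(q,y)-\mu_0(y)\bigr).
\]
\end{definition}

\begin{definition}[Universal SPA]
An $M$-state SPA predicts $x_t$ from a state $\sigma_t\in\{1,\dots,M\}$, where
$\sigma_1$ is fixed and $\sigma_{t+1}$ is a fixed function of $(\sigma_t,x_t)$.
Let $\lambda_M(x^n)$ be the least log loss of such a SPA on $x^n$, and let
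\[
\lambda(\xv)\triangleq\lim_{M\to\infty}\limsup_{n\to\infty}\lambda_M(x^n).
\]
As in \cite{ding}, $q$ is \emph{universal} if $\Lcal(q,\xv)\le\lambda(\xv)$ for
every $\xv$.
\end{definition}

\subsubsection{LZ78 Parsing and the LZ78 Transform}

LZ78 \cite{zl78} cuts its input into \emph{phrases}. Each phrase is the shortest
nonempty prefix of the unread input that is not an earlier phrase. Together with
the empty word (the root), the phrases are the nodes of a prefix tree. The
\emph{context} of a symbol is the part of its phrase that precedes it. We use
the following notation.
\begin{itemize}
\item $c(v)$ is the number of phrases of the word $v$, counting a last
unfinished phrase but not the root. If there is no unfinished phrase, $v$ is
\emph{complete}. It is classical \cite{zl78,ct} that
\begin{equation}\label{eq:count}
\max_{x^n}c(x^n)=O(n/\log n).
\end{equation}
\item $Y_z=Y_z(v)$ is the ordered subsequence of the symbols of $v$ whose
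context is $z$, and $m_z\triangleq|Y_z|$. If $v$ is complete, then $m_z$ is the
number of proper descendants of $z$, and $\Ncal(a|Y_z)$ is the number of nodes
in the subtree rooted at $za$. So $za$ is a node exactly when
$\Ncal(a|Y_z)\ge1$, and then
\begin{equation}\label{eq:child}
m_{za}=\Ncal(a|Y_z)-1.
\end{equation}
\end{itemize}

\begin{definition}[LZ78 Transform \cite{ding}]
The transform $\hat q=\lz\{q\}$ of a \emph{base} SPA $q$ is given by
$\hat q(\cdot|x^{t-1})=q\bigl(\cdot|Y_z(x^{t-1})\bigr)$, where $z$ is the
context of $x_t$. Consequently,
\begin{equation}\label{eq:product}
\hat q(v)=\prod_z q\bigl(Y_z(v)\bigr).
\end{equation}
\end{definition}

\subsubsection{Related Work}

The reading of LZ78 as a probability model goes back to Langdon \cite{langdon}.
Placing a simple learner at each node of the tree has since given universal
schemes for gambling \cite{feder}, prediction \cite{fmg} and filtering
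\cite{filter}. The redundancy of the LZ78 code itself is studied in
\cite{pwz,ls,savari}. Sagan and Weissman \cite{sw} treat bases that are Bayesian
mixtures of i.i.d.\ laws. For priors of full support, they show that the log
loss agrees with $\frac1n c(x^n)\log c(x^n)$ up to a uniform $o(1)$; see also
\cite[Remark VI.1]{source}.

The closest result, and the most general one we know of, is the theorem of
Ding, Gorle, Jeong, Sagan and Weissman \cite[Section 3]{ding}. It states that
$\lz\{q\}$ is universal whenever
\begin{equation}\label{eq:old}
\limsup_{m\to\infty}\xi_q(m)\le0.
\end{equation}
We are not aware of an earlier converse for general bases.

Our proofs borrow several standard devices. These are the splitting of a tree
into heavy and light edges \cite{st}, Ziv's inequality \cite{zl78,pwz,ct}, and
the design of an input by listing its phrases, as in \cite{lp}. We also use an
irrational ratio of log probabilities to rule out periodicity, which is familiar
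from the analysis of LZ78 on memoryless sources \cite{ls}.

\subsection{Details of the Characterization}

\subsubsection{Chains of Words}

The damage that a badly predicted word can do to the transform depends on how
nearly constant the word is.

\begin{definition}[Chain]
For a nonempty word $y$, let
\[
d(y)\triangleq1+|y|-\max_{a\in\Acal}\Ncal(a|y).
\]
A \emph{chain} is a list $y_1,\dots,y_J$ of nonempty words, possibly with
$J=0$, such that $|y_j|<d(y_{j+1})$ for $1\le j<J$.
\end{definition}

Since $1\le d(y)\le|y|$, every sublist of a chain is a chain. Since
$d(y)-1\le(1-1/A)|y|$, every chain satisfies
\begin{equation}\label{eq:growth}
|y_j|\le(1-1/A)\,|y_{j+1}|.
\end{equation}
In particular, at most $A$ of its terms have lengths in any one interval
$[m,2m]$.

\begin{definition}[Chain Regret]
For a SPA $q$ and $\eps>0$, let
\[
e_\eps(y)\triangleq|y|\bigl(\Lcal(q,y)-\mu_0(y)-\eps\bigr)^+,\qquad
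\Psi_\eps(N)\triangleq\max\sum_{j=1}^J\frac{e_\eps(y_j)}{d(y_j)},
\]
where the maximum is over chains of words of length at most $N$. Both quantities
take values in $[0,\infty]$.
\end{definition}

The definition involves only the base model, and its motivation is as follows.
Suppose a node has seen the word $y$. Passing to its largest child lowers $m_z$
by only $d(y)$. An adversary can therefore show essentially the same word to
about $|y|/d(y)$ consecutive nodes, and a phrase pays an excess of
$e_\eps(y)/|y|$, on average, at each of them. When the phrase leaves this path,
it enters a subtree with fewer than $d(y)$ nodes. Thus $\Psi_\eps(N)$ measures
the excess loss per phrase in a tree of $N$ phrases. It should be compared with
$\log N$, the least possible order of the mean phrase length.

\subsubsection{Main Theoretical Results}

\begin{theorem}\label{thm:main}
Let $q$ be any SPA and let $\hat q=\lz\{q\}$. The following are equivalent.
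\begin{enumerate}[(a)]
\item $\Psi_\eps(N)=o(\log N)$ as $N\to\infty$, for every $\eps>0$.
\item $\hat q$ is universal.
\item $\displaystyle\limsup_{n\to\infty}\max_{x^n}
\Bigl(\Lcal(\hat q,x^n)-\tfrac1n c(x^n)\log c(x^n)\Bigr)\le0$.
\item $\displaystyle\limsup_{n\to\infty}\max_{x^n}
\bigl(\Lcal(\hat q,x^n)-\lambda_{M_n}(x^n)\bigr)\le0$ whenever
$\log M_n=o(\log n)$.
\item $\displaystyle\limsup_{n\to\infty}
\bigl(\Lcal(\hat q,x^n)-\Lcal(p,x^n)\bigr)\le0$ for every $\xv$ and every PMF
$p$ with positive entries.
\item For some $k\ge1$, the $k$-fold transform $(\lz)^k\{q\}$ is universal.
\end{enumerate}
\end{theorem}

The proof rests on five lemmas, which are proved in full in
Appendix~\ref{app:proofs}. The first turns a sum over the tree into a sum along
a chain. It is used in both directions.

\begin{lemma}\label{lem:chain}
Let $v$ be a complete word with $c$ phrases, and let $f\ge0$ be a function on
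nonempty words. Then
\[
\sum_{z:\,m_z\ge1}f(Y_z)\le(c+1)\max\sum_j\frac{f(y_j)}{d(y_j)},
\]
where the maximum is over chains whose terms are among the words $Y_z(v)$.
\end{lemma}

\noindent\emph{Proof sketch.} Divide $f(Y_z)$ equally among the $d(Y_z)$ nodes
that lie in the subtree of $z$ but outside the subtree of its largest child. The
shares received by any one node come from a chain.

\medskip
This gives sufficiency, with a bound valid at every length.

\begin{lemma}\label{lem:upper}
For every SPA $q$, every $\eps>0$ and every $x^n$, with $c=c(x^n)$,
\begin{equation}\label{eq:upper}
\log\frac1{\hat q(x^n)}\le c\log c+\eps(n+c)+(c+1)\Psi_\eps(c).
\end{equation}
Moreover, \textup{(a)} implies \textup{(c)}, and \textup{(c)} implies
\textup{(d)}.
\end{lemma}

\noindent\emph{Proof sketch.} The empirical entropies at the nodes telescope to
at most $c\log c$. Lemma~\ref{lem:chain} with $f=e_\eps$ bounds the remainder.
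The last implication follows from Ziv's inequality.

\medskip
The next lemma relates the chain regret to the worst-case regret.

\begin{lemma}\label{lem:regret}
For every SPA $q$, the sequence $m\,\xi_q(m)$ is nonnegative and nondecreasing.
For every $\eps>0$ there is a constant $K_\eps$ such that, for all $J$,
\begin{equation}\label{eq:xi}
\sum_{j=1}^J\bigl(\xi_q(2^j)-3\eps\bigr)^+\le K_\eps\Psi_\eps(2^{J+1}).
\end{equation}
In particular, \textup{(a)} implies
\begin{equation}\label{eq:mean}
\lim_{J\to\infty}\frac1J\sum_{j=1}^J\xi_q(2^j)=0.
\end{equation}
\end{lemma}

\noindent\emph{Proof sketch.} Append a few copies of every symbol to a worst
word of each length $2^j$. The resulting words split into boundedly many chains.

\medskip
The main work is the converse. From one chain with large regret, we must build a
whole tree on which the transform loses.

\begin{lemma}\label{lem:finite}
Suppose that $q(y)>0$ for all $y$ and that \textup{(a)} fails. Then there are a
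PMF $p$ with positive entries and constants $\gamma,B>0$ with the following
property. For infinitely many integers $N'$ there is a real
$S\ge\gamma\log N'$ such that, for every integer $c\in[N',2^SN']$, some complete
word $v$ with $c$ phrases satisfies
\[
|v|\le BcS\qquad\text{and}\qquad\log\frac{p(v)}{\hat q(v)}\ge\gamma cS.
\]
\end{lemma}

\noindent\emph{Proof sketch.} We thin the chain until its words are widely
separated and are all predicted much better by one PMF $p$ than by $q$. A node
whose count $m_z$ slightly exceeds the length of a chain word is shown an
extension of that word. Every other node is shown a word of type close to $p$ on
which $q$ gains almost nothing over $p$. Aperiodicity of $p$ ensures that a
constant fraction of the tree lies below nodes assigned to each chain word.

\begin{lemma}\label{lem:converse}
If \textup{(a)} fails for $q$, then \textup{(b)} and \textup{(e)} fail.
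Moreover, \textup{(a)} then fails with $\hat q$ as the base in place of $q$.
\end{lemma}

\noindent\emph{Proof sketch.} We graft the trees of Lemma~\ref{lem:finite} into
one infinite sequence. The two limits superior in the definition of universality
may be approached at different times. We therefore precede each tree by a long
run of zeros, which keeps the finite-state loss small at all times. For the last
assertion, the range of $c$ in Lemma~\ref{lem:finite} is wide enough to make
$\hat q$ violate \eqref{eq:mean}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:upper} gives (a)$\Rightarrow$(c)$\Rightarrow$(d). Taking $M_n=1$
in (d) gives (e). Taking $M_n=M$ and then letting $M\to\infty$ gives (b), and
(b) trivially implies (f). Now suppose that (a) fails. By
Lemma~\ref{lem:converse}, (b) and (e) fail. By the same lemma and induction, (a)
fails for every iterate $(\lz)^{k-1}\{q\}$, $k\ge1$. So no $(\lz)^k\{q\}$ is
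universal, and (f) fails.
\end{proof}

\begin{remark}\label{rem:old}
Condition \eqref{eq:old} holds if and only if $\Psi_\eps(N)=O(1)$ for every
$\eps>0$. Indeed, under \eqref{eq:old} the function $e_\eps$ is finite and
vanishes on all but finitely many words. Conversely, if every $\Psi_\eps$ is
bounded, then \eqref{eq:xi} gives $\xi_q(2^j)\to0$, and the monotonicity of
$m\,\xi_q(m)$ gives \eqref{eq:old}. Theorem~\ref{thm:main} therefore relaxes the
hypothesis of \cite{ding} from $O(1)$ to $o(\log N)$, and shows that it cannot
be relaxed further.
\end{remark}

\section{Applications of the Characterization}

\subsection{Bases That Predict Nearly Constant Words Well}

Call $q$ \emph{vertex-regular} if, for every $\eps>0$, there is $\rho>0$ such
that only finitely many words satisfy both $e_\eps(y)>0$ and $d(y)\le\rho|y|$.
This asks for \eqref{eq:old} only near the vertices of the simplex. For such
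bases, the exact condition is convergence of $\xi_q$ in logarithmic mean.

\begin{corollary}\label{cor:mean}
If $\lz\{q\}$ is universal, then \eqref{eq:mean} holds. If $q$ is
vertex-regular, then $\lz\{q\}$ is universal if and only if \eqref{eq:mean}
holds.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:regret}.
Conversely, \eqref{eq:mean} forces $q(y)>0$ for all $y$. Fix $\eps$ and the
corresponding $\rho$. The finitely many exceptional words contribute $O(1)$ to
any chain. By the monotonicity of $m\,\xi_q(m)$, every other word with
$2^{j-1}<|y|\le2^j$ has $e_\eps(y)/d(y)\le2\xi_q(2^j)/\rho$. A chain has at most
$A$ terms in this range of lengths. Hence
\[
\Psi_\eps(N)\le O(1)+\frac{2A}{\rho}\sum_{j=0}^{\lceil\log N\rceil}\xi_q(2^j)
=o(\log N).\qedhere
\]
\end{proof}

In particular, the support assumption of \cite{sw} cannot be dropped.

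\begin{corollary}
Let $q(y)=\int\theta(y)\,d\Pi(\theta)$ be a mixture of i.i.d.\ laws. Then
$\lz\{q\}$ is universal if and only if the support of $\Pi$ is the whole
simplex.
\end{corollary}

\begin{proof}
Sufficiency is due to \cite{sw}. For necessity, take words $y$ of every length
whose types $\theta_y$ converge to a point outside the support. By Pinsker's
inequality there is $b>0$ such that $D(\theta_y\|\theta)\ge b$ for all $\theta$
in the support, once $|y|$ is large. Since
$q(y)=2^{-|y|\mu_0(y)}\int2^{-|y|D(\theta_y\|\theta)}\,d\Pi(\theta)$, we get
$\liminf_m\xi_q(m)\ge b$. So \eqref{eq:mean} fails.
\end{proof}

\subsection{Example LZ78 Transforms}

Both examples use the times $t_j=2^{2^j}$, $j\ge1$, and the Laplace estimator
$q^{\mathrm L}(a|y)=(\Ncal(a|y)+1)/(|y|+A)$. This estimator gives equal mass to
all types of a given length and is uniform within each type. Therefore
$m\,\xi_{q^{\mathrm L}}(m)\le A\log(m+1)$.

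\begin{example}[Infinite Loss, Universal Transform]\label{ex:bad}
Say that $y$ \emph{triggers} $j$ if $|y|=t_j$ and $d(y)\ge t_j/j$. For such $y$,
set
\[
q(\cdot|y)=(1-2^{-jt_j})\,\mathbf 1_0+2^{-jt_j}q^{\mathrm L}(\cdot|y).
\]
For all other $y$, set $q(\cdot|y)=q^{\mathrm L}(\cdot|y)$.

Let $\mathbf X$ be i.i.d.\ with a law that is not a point mass. Almost surely,
$X^{t_j}$ triggers $j$ for all large $j$, and $X_{t_j+1}\ne0$ infinitely often.
Hence $\Lcal(q,\mathbf X)=\infty$ almost surely, and \eqref{eq:old} fails.

To verify (a), fix $\eps$ and discard the finitely many words with
$A\log(|y|+1)>\eps|y|/2$. Any remaining word with $e_\eps(y)>0$ has a proper
prefix that triggers some index. Let $j$ be the largest such index. As
$\sum_{i\le j}it_i\le2jt_j$, we have $e_\eps(y)\le2jt_j-\eps|y|/2$. Also
$d(y)\ge t_j/j$, because $d$ does not decrease when a word is extended. Thus
$t_j<|y|\le4jt_j/\eps$ and $e_\eps(y)/d(y)\le2j^2$. By \eqref{eq:growth}, a
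chain contains $O(j)$ such words for each $j$. Summing over $j\le\log\log N$
gives $\Psi_\eps(N)=O((\log\log N)^4)$. So $\lz\{q\}$ is universal.
\end{example}

\begin{example}[Universal Base, Non-Universal Transform]\label{ex:good}
Let $u=\lz\{q^{\mathrm L}\}$. By Theorem~\ref{thm:main} and
Remark~\ref{rem:old}, $u$ is universal and $\xi_u(m)\to0$. Let $q$ have the same
conditional probabilities as $u$, except that for $y=0^{t_j}1$,
\[
q(\cdot|y)=(1-2^{-t_j})\,\mathbf 1_1+2^{-t_j}u(\cdot|y).
\]
An infinite sequence has at most one prefix of this form, so $q$ is universal.
Also $\xi_q(m)\le\xi_u(m)+\sum_{j:\,t_j<m}t_j/m$, so $q$ satisfies
\eqref{eq:mean}. However, the word $y=0^{t_j}10$ has $d(y)=2$ and
$e_{1/2}(y)\ge t_j/2-O(\log t_j)$. Hence (a) fails, and $(\lz)^k\{q\}$ is not
universal for any $k\ge1$. This also shows that vertex-regularity cannot be
omitted from Corollary~\ref{cor:mean}.
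\end{example}

\subsection{Discussion}

The transform averages the regret of its base over the logarithm of the word
length. It can therefore absorb very large errors on a sparse set of scales, as
in Example~\ref{ex:bad}. On the other hand, it restarts the base at every node.
An error that the base makes only once per sequence can then be provoked many
times, as in Example~\ref{ex:good}.

The sequences in our converse are adversarial. If universality is required only
almost surely under stationary ergodic sources, a weaker condition on the base
may suffice. We do not address that question, nor the rate of convergence for
particular bases.

\section{Conclusion}

The LZ78 transform of a SPA is universal exactly when the chain regret of the
SPA is $o(\log N)$. Under this condition the transform competes uniformly with
$n^{o(1)}$-state machines. When the condition fails, the transform does not even
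compete with all i.i.d.\ laws, and iterating it does not help.

\appendix
\section{Proofs: Universality of the LZ Transform}\label{app:proofs}

\subsection{Two Preliminary Facts}

Call a list of distinct nonempty words \emph{admissible} if deleting the last
symbol of any entry leaves either the empty word or an earlier entry. The LZ78
parsing of the concatenation of an admissible list is that list.

\begin{fact}\label{fact:realize}
Let $u_m\in\Acal^m$ be given for each $m\ge0$. For every $c\ge0$ there is a
complete word $v$ with $c$ phrases such that $Y_z(v)=u_{m_z}$ at every node $z$.
\end{fact}

\begin{proof}
We construct an admissible list by induction on $c$, starting from the empty
list. For each symbol $a$ with $k_a=\Ncal(a|u_c)\ge1$, take the list
$w_1,\dots,w_{k_a-1}$ already constructed for $k_a-1$, and form the list
$a,aw_1,\dots,aw_{k_a-1}$. Interleave these lists, keeping the order within
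each, so that the first symbols of the entries spell $u_c$. The result is
admissible. The root sees $u_c$, and the node $az$ sees the word that $z$ saw in
the list for $k_a-1$.
\end{proof}

\begin{fact}\label{fact:pad}
For every $\eps>0$ there are a finite set $\Pcal$ of PMFs and numbers
$0<\delta\le\pi\le1/2$ with the following properties.
\begin{enumerate}[(i)]
\item Every $p\in\Pcal$ has all its entries in $[\pi,1-\pi]$, and
$\log p(0)/\log p(1)$ is irrational.
\item For every nonempty word $y$ there is $p_y\in\Pcal$ such that, for every
SPA $q$ and every extension $y'$ of $y$ with $|y'|\le(1+\delta)|y|$,
\[
\log\frac{p_y(y')}{q(y')}\ge|y|\Bigl(\Lcal(q,y)-\mu_0(y)-\frac{3\eps}4\Bigr).
\]
\end{enumerate}
\end{fact}

\begin{proof}
Positive PMFs with $\log p(0)/\log p(1)$ irrational are dense in the simplex,
since this ratio changes continuously and strictly monotonically when mass is
moved from $1$ to $0$. For such $p$, the sets
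$\{\theta:D(\theta\|p)<\eps/2\}$ are open and cover the simplex. Let $\Pcal$
index a finite subcover, and let $\pi$ be the smallest entry of any of its
members. Choose $\delta\in(0,\pi]$ with $\delta\log(1/\pi)\le\eps/4$. If $y$ has
type $\theta$, choose $p_y\in\Pcal$ with $D(\theta\|p_y)<\eps/2$. Then
\[
\log\frac1{p_y(y')}\le|y|\Bigl(\mu_0(y)+\frac\eps2\Bigr)+\delta|y|\log\frac1\pi
\le|y|\Bigl(\mu_0(y)+\frac{3\eps}4\Bigr),
\]
while $q(y')\le q(y)$.
\end{proof}

\subsection{Sufficiency}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
For each node $z$ with $m_z\ge1$, fix a most frequent symbol $a_z$ of $Y_z$. Let
$U_z$ be the subtree rooted at $z$ with the subtree rooted at $za_z$ removed.
Then $|U_z|=m_z+1-\Ncal(a_z|Y_z)=d(Y_z)$, so
\[
\sum_{z:\,m_z\ge1}f(Y_z)=\sum_w\ \sum_{z:\,w\in U_z}\frac{f(Y_z)}{d(Y_z)},
\]
where $w$ ranges over the $c+1$ nodes of the tree.

Suppose that $w\in U_z\cap U_{z'}$ with $z\ne z'$. Both $z$ and $z'$ are
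prefixes of $w$; say $z$ is the shorter. The symbol that follows $z$ in $w$ is
not $a_z$, so the entire subtree of $z'$ lies in $U_z$. This gives
$|Y_{z'}|<d(Y_z)$. Hence the words in each inner sum, listed from the deepest
node upward, form a chain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Extend $x^n$ to a complete word $v$ by finishing its last phrase, if necessary.
The number of phrases is still $c$, and no phrase is longer than $c$. So
$|v|\le n+c$, and $\hat q(x^n)\ge\hat q(v)$. In the tree of $v$, equation
\eqref{eq:child} gives, with $0\log0=0$,
\[
\sum_{z:\,m_z\ge1}m_z\mu_0(Y_z)
=\sum_z m_z\log m_z-\sum_{z\ne\text{root}}(m_z+1)\log(m_z+1)\le c\log c.
\]
At each node with $m_z\ge1$ we have
$\log(1/q(Y_z))\le m_z\mu_0(Y_z)+\eps m_z+e_\eps(Y_z)$. Sum this over $z$, using
\eqref{eq:product} and $\sum_zm_z=|v|$. Since all $m_z\le c$,
Lemma~\ref{lem:chain} with $f=e_\eps$ yields \eqref{eq:upper}.

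Under (a), \eqref{eq:count} gives
$(c+1)\Psi_\eps(c)\le(c+1)\Psi_\eps(n)=o(n)$, uniformly in $x^n$. As $\eps$ is
arbitrary, (c) follows.

For (d), we recall the proof of Ziv's inequality. Fix an $M$-state SPA $Q$, and
let $Q(w|\sigma)$ be the probability that it assigns to $w$ when started in
state $\sigma$. Let the $i$th phrase $w_i$ of $x^n$ begin in state $s_i$. No
word occurs more than twice among the $w_i$, so
\[
\sum_{i=1}^c\frac{Q(w_i|s_i)}{|w_i|(|w_i|+1)}
\le2\sum_{\sigma}\sum_{|w|\ge1}\frac{Q(w|\sigma)}{|w|(|w|+1)}=2M.
\]
The inequality of arithmetic and geometric means, followed by concavity of the
logarithm and minimization over $Q$, gives
\[
c\log c\le n\lambda_M(x^n)+c\log(2M)+2c\log(1+n/c).
\]
The last two terms increase with $c$. By \eqref{eq:count}, they are uniformly
$o(n)$ when $\log M=o(\log n)$. Thus (c) implies (d).
\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
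Clearly $\xi_q(1)\ge0$. Let $y$ attain $\xi_q(m)$, and let $\theta$ be its type.
Some symbol $a$ with $\theta(a)>0$ has $q(a|y)\le\theta(a)$. Therefore
\[
(m+1)\,\xi_q(m+1)\ge\log\frac{\theta(ya)}{q(ya)}
\ge\log\frac{\theta(y)}{q(y)}=m\,\xi_q(m).
\]

Next, take $\delta$ from Fact~\ref{fact:pad}. Let $y_j$ attain $\xi_q(2^j)$, and
obtain $y_j'$ by appending $\lfloor\delta2^j/A\rfloor$ copies of each symbol.
Then
\[
\delta2^j/A<d(y_j')\le|y_j'|\le(1+\delta)2^j\le2^{j+1}.
\]
Since $\mu_0(y_j')\le\Lcal(p,y_j')$ for every PMF $p$, Fact~\ref{fact:pad} gives
$e_\eps(y_j')\ge2^j(\xi_q(2^j)-3\eps/4)-2^{j+1}\eps$. Hence
\[
\frac{e_\eps(y_j')}{d(y_j')}\ge\frac12\bigl(\xi_q(2^j)-3\eps\bigr)^+.
\]
Choose an integer $h$ with $\delta2^h/A\ge2$. The words $y_j'$ with $j\le J$ in
any one residue class modulo $h$ form a chain. This proves \eqref{eq:xi} with
$K_\eps=2h$. Under (a), the limit superior of the averages in \eqref{eq:mean} is
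then at most $3\eps$, for every $\eps>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Fix $\eps,\beta>0$ such that $\Psi_\eps(N)\ge\beta\log N$ for infinitely many
$N$. All values of $\Psi_\eps$ are finite, because $q$ is positive. Take
$\Pcal,\pi,\delta$ from Fact~\ref{fact:pad}. No constant below, explicit or
implied, depends on $N$ or $c$. The proof has five steps:
\begin{enumerate}[A.]
\item Choose the constants.
\item Thin an optimal chain.
\item Prescribe the word seen at each node.
\item Bound the total length, and the gain of $q$ at nodes that see no chain
word.
\item Show that many nodes see each chain word.
\end{enumerate}

\textbf{A}: There is $K_0\ge2$ such that, for every $p\in\Pcal$ and every real
$r\ge K_0$, some word $w\in\{0,1\}^*$ satisfies
\begin{equation}\label{eq:hit}
1+7\delta/8\le r\,p(w)\le1+\delta.
\end{equation}
To see this, put $\alpha_a=\log(1/p(a))$. We need integers $i,i'\ge0$ such that
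$i\alpha_0+i'\alpha_1$ lies in the interval
$[\log r-\log(1+\delta),\ \log r-\log(1+7\delta/8)]$, whose length is positive
and independent of $r$. Since $\alpha_0/\alpha_1$ is irrational, there is $I$
such that the points $i\alpha_0$, $0\le i\le I$, meet every arc of that length
in $\mathbb R/\alpha_1\mathbb Z$. This gives $0\le i\le I$ and
$i'\in\mathbb Z$. Moreover $i'\ge0$ as soon as the interval lies to the right of
$I\alpha_0$. As $\Pcal$ is finite, one $K_0$ serves for all $p$.

Now set
\[
K_1=\frac{2K_0}\pi,\qquad
K_2=\Bigl\lceil\frac{8AK_1}\delta\Bigr\rceil,\qquad
L_0=\Bigl\lceil\frac{16A}{\delta\pi}\Bigr\rceil,
\]
and choose an integer $h$ with $(1-1/A)^{h-1}\le1/K_2$.

\medskip
\textbf{B}: Take a large $N$ with $\Psi_\eps(N)\ge\beta\log N$, and a chain
attaining $\Psi_\eps(N)$. Delete its words with $e_\eps(y)=0$ or $|y|<L_0$. This
lowers the sum by at most $\Psi_\eps(L_0)$. Split the remaining words according
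to $p_y$, split each resulting chain according to position modulo $h$, and keep
the part with the largest sum. We obtain words $y_1,\dots,y_J$ with a common PMF
$p=p_{y_j}$. Write $\ell_j=|y_j|$ and $d_j=d(y_j)$. By the definition of a
chain, \eqref{eq:growth} and the choice of $h$,
\begin{equation}\label{eq:sep}
L_0\le\ell_j\le N,\qquad \ell_i\ge d_i\ge K_2\ell_j\quad\text{for }i>j.
\end{equation}
Define $G_j=e_\eps(y_j)+\eps\ell_j/4$ and
\begin{equation}\label{eq:S}
S\triangleq\sum_{j=1}^J\frac{G_j}{d_j}
\ge\frac{\beta\log N-\Psi_\eps(L_0)}{h|\Pcal|}.
\end{equation}

\medskip
\textbf{C}: The \emph{windows} $W_j=[(1+\delta/2)\ell_j,\,(1+\delta)\ell_j]$ are
disjoint by \eqref{eq:sep}. Put $b_j=\lceil\delta d_j/(4A)\rceil$. Then
$b_j\le d_j$ and $Ab_j\le\delta\ell_j/4+A\le\delta\ell_j/2$.

For an integer $m\in W_j$, let $u_m$ consist of $y_j$, followed by $b_j$ copies
of each symbol, followed by enough copies of a most frequent symbol of $y_j$ to
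reach length $m$. By Fact~\ref{fact:pad}, and because $e_\eps(y_j)>0$,
\begin{equation}\label{eq:window}
\log\frac{p(u_m)}{q(u_m)}\ge G_j,\qquad
d(u_m)=d_j+(A-1)b_j\in[d_j,Ad_j].
\end{equation}

For $m\ge1$ in no window, choose integers $k_a\ge0$ with sum $m$ and
$|k_a-mp(a)|<1$. Among the words with these symbol counts, let $u_m$ minimize
$q$. We call $u_m$ a \emph{filler}. If $\theta$ is its type, there are at least
$(m+1)^{-A}2^{mH(\theta)}$ words of that type \cite[Section 11.1]{ct}. So
$q(u_m)\le(m+1)^A2^{-mH(\theta)}$. On the other hand,
$p(u_m)=2^{-mH(\theta)-mD(\theta\|p)}$, and
\[
mD(\theta\|p)\le(\log e)\sum_a\frac{(k_a-mp(a))^2}{mp(a)}\le\frac{2A}\pi.
\]
Using also $k_a<(1-\pi)m+1$, we see that every filler satisfies
\begin{equation}\label{eq:filler}
\log\frac{p(u_m)}{q(u_m)}\ge-\frac{3A}\pi\log(m+1),\qquad d(u_m)\ge\pi m.
\end{equation}

Let $N'=K_2N$. For an integer $c\ge N'$, let $v$ be the complete word with $c$
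phrases that Fact~\ref{fact:realize} builds from the words $u_m$.

\medskip
\textbf{D}: Apply Lemma~\ref{lem:chain} with $f(y)=\log(|y|+1)$ for fillers, and
$f=0$ otherwise. A chain has at most $A$ terms with length in $[2^i,2^{i+1})$.
So \eqref{eq:filler} gives
\begin{equation}\label{eq:fillersum}
\sum_{z:\,Y_z\text{ filler}}\log(m_z+1)
\le(c+1)\,\frac A\pi\sum_{i\ge0}\frac{i+1}{2^i}=\frac{4A}\pi(c+1).
\end{equation}
Next, apply Lemma~\ref{lem:chain} with $f(y)=|y|$. A chain of words $Y_z$ has at
most $A(1+\log c)$ terms, and each filler contributes at most $1/\pi$. At most
$A$ terms have length in $W_j$. By \eqref{eq:window}, each of these contributes
at most $2\ell_j/d_j\le8G_j/(\eps d_j)$. Therefore
\begin{equation}\label{eq:length}
|v|=\sum_zm_z\le(c+1)\Bigl(\frac{A(1+\log c)}\pi+\frac{8AS}\eps\Bigr).
\end{equation}

\medskip
\textbf{E}: We claim that, for every $j$,
\begin{equation}\label{eq:many}
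\#\{z:m_z\in W_j\}\ge\frac{c}{K_2d_j}.
\end{equation}
Write $\ell=\ell_j$ and $T=K_1\ell$. By \eqref{eq:sep}, the windows $W_i$ with
$i\le j$ lie in $(0,(1+\delta)\ell]$, and those with $i>j$ lie above $T$. Note
also that $2/\pi\le\delta\ell/8$, since $\ell\ge L_0$.

Call a node $z$ \emph{high} if $m_z>T$. The root is high, because $c\ge K_2N>T$,
and every ancestor of a high node is high. Each high node $z$ has all $A$
children, and they satisfy $m_{za}\ge\pi T/2$. Indeed, if $Y_z$ is a filler,
then $\Ncal(a|Y_z)-1>\pi T-2\ge\pi T/2$. Otherwise $m_z\in W_i$ for some $i>j$,
and
\[
\Ncal(a|Y_z)-1\ge b_i-1\ge\frac{\delta K_2\ell}{4A}-1\ge2T-1\ge T.
\]

Let $F$ be the set of children of high nodes that are not themselves high. These
are the leaves of a full $A$-ary tree whose internal nodes are the high nodes.
So there are fewer than $|F|$ high nodes. The subtrees rooted at the nodes of
$F$ are disjoint, cover all other nodes, and have at most $T+1$ nodes each. Thus
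$c\le(T+2)|F|$, and
\begin{equation}\label{eq:F}
|F|\ge\frac{c}{2K_1\ell}.
\end{equation}

Fix $z\in F$. Then $r=m_z/\ell\ge\pi K_1/2=K_0$, so we may choose $w$ as in
\eqref{eq:hit}. Let $w^i$ be the prefix of $w$ of length $i$. We show by
induction that $zw^i$ is a node and that
\begin{equation}\label{eq:track}
0\le m_z\,p(w^i)-m_{zw^i}\le2/\pi,\qquad0\le i\le|w|.
\end{equation}
This is clear for $i=0$. Suppose that it holds for some $i<|w|$. Since
$p(w^i)\ge p(w)/(1-\pi)\ge(1+\delta)p(w)$,
\[
T\ge m_{zw^i}\ge(1+\delta)(1+7\delta/8)\ell-\delta\ell/8>(1+\delta)\ell.
\]
So $zw^i$ sees a filler. Let $a$ be the next symbol of $w$. It occurs in that
filler, because $\pi\ell>1$, and so $zw^{i+1}$ is a node. By \eqref{eq:child},
$0<m_{zw^i}\,p(a)-m_{zw^{i+1}}<2$. The difference in \eqref{eq:track} for $i+1$
therefore lies between $0$ and $(1-\pi)(2/\pi)+2=2/\pi$. This completes the
induction.

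Taking $i=|w|$ gives $(1+3\delta/4)\ell\le m_{zw}\le(1+\delta)\ell$. Starting at
$zw$, move repeatedly to a largest child. By \eqref{eq:child} and
\eqref{eq:window}, each step from a node whose count is in $W_j$ lowers the
count by at most $Ad_j$. To leave $W_j$, the count must fall by more than
$\delta\ell/4$. Hence the subtree of $z$ contains at least $\delta\ell/(4Ad_j)$
nodes with count in $W_j$. Multiplying by \eqref{eq:F} proves \eqref{eq:many}.

\medskip
\textbf{Conclusion}: Both $p(v)$ and $\hat q(v)$ factor over the nodes. By
\eqref{eq:window}, \eqref{eq:filler}, \eqref{eq:fillersum} and \eqref{eq:many},
\[
\log\frac{p(v)}{\hat q(v)}=\sum_z\log\frac{p(Y_z)}{q(Y_z)}
\ge\frac{cS}{K_2}-\frac{12A^2}{\pi^2}(c+1).
\]
For large $N$, \eqref{eq:S} shows that the right side is at least $cS/(2K_2)$.
It also shows that $S\ge\gamma\log N'$, for a constant $\gamma\in(0,1/(2K_2)]$.
If $c\le2^SN'$, then $\log c\le(1+1/\gamma)S$, and \eqref{eq:length} gives
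$|v|\le BcS$ for a constant $B$. Finally, $\Pcal$ is finite, so the same $p$
occurs for infinitely many $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:converse}]
Suppose first that $q(y)=0$ for some $y$. Fact~\ref{fact:realize} gives a word
$v$ whose root sees $y$, so $\hat q(v)=0$. Then the chain regret of $\hat q$ is
eventually infinite, and any sequence that begins with $v$ violates (b) and (e).
We may therefore assume that $q$ is positive. Take $p,\gamma,B$ from
Lemma~\ref{lem:finite}, and put $\eta=\gamma/B$.

\medskip
\textbf{Failure of (a) for $\hat q$}: Let $N'$ and $S$ be as in
Lemma~\ref{lem:finite}. For an integer $n\in[BSN',\,2^SBSN']$, apply that lemma
with $c=\lfloor n/(BS)\rfloor\ge n/(2BS)$. The resulting word has $|v|\le n$. By
the monotonicity in Lemma~\ref{lem:regret},
\[
n\,\xi_{\hat q}(n)\ge|v|\,\xi_{\hat q}(|v|)
\ge\log\frac{p(v)}{\hat q(v)}\ge\gamma cS\ge\frac{\eta n}2.
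\]
This range of $n$ contains at least $S-1$ powers of two. Their exponents are
$O(S)$, since $\log N'\le S/\gamma$. As $S$ can be arbitrarily large and
$\xi_{\hat q}\ge0$, the SPA $\hat q$ violates \eqref{eq:mean}. By
Lemma~\ref{lem:regret}, it violates (a).

\medskip
\textbf{Construction of $\xv$}: Let $\Lambda=\max_a\log(1/p(a))$.
Lemma~\ref{lem:finite} provides complete words $v$ of unbounded length with
\[
\Lcal(\hat q,v)\ge\Lcal(p,v)+\eta.
\]
Pass to a sequence of them along which $|v|\to\infty$ and $\Lcal(p,v)$
converges, say to $H\in[0,\Lambda]$. Fix $\kappa\ge0$. We build $\xv$ in stages
$j=1,2,\dots$, and write $n_j$ for its length at the end of stage $j$, with
$n_0=0$. At stage $j$, use \eqref{eq:count} to pick a word $v_j$ from our
sequence that is so long that
\begin{equation}\label{eq:overhead}
n_{j-1}+(2j+1)+(j+1)\,c(v_j)\le|v_j|/j.
\end{equation}
Then append the following phrases:
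\begin{enumerate}[(i)]
\item the unused words among $0,00,000,\dots$, in order, stopping as soon as
their total length is at least $\kappa|v_j|$ (we call their concatenation the
$j$th \emph{run});
\item the words $1^j$ and $s_j=1^j0$;
\item the words $s_jw$, where $w$ goes through the phrases of $v_j$ in order.
\end{enumerate}
The whole list is admissible. The $j$th run has length
$\kappa|v_j|+O(|v_j|^{1/2})$, so \eqref{eq:overhead} gives
$n_j=(1+\kappa+o(1))|v_j|$. For each node $z$ of the tree of $v_j$ we have
$Y_{s_jz}(x^{n_j})=Y_z(v_j)$. By \eqref{eq:product},
$\hat q(x^{n_j})\le\hat q(v_j)$, and thus
\begin{equation}\label{eq:loss}
\liminf_{j\to\infty}\Lcal(\hat q,x^{n_j})\ge\frac{H+\eta}{1+\kappa}.
\end{equation}
Let $E(n)$ be the sum of $\log(1/p(x_t))$ over the times $t\le n$ that lie in no
run. By \eqref{eq:overhead},
\begin{equation}\label{eq:E}
E(n_j)=(H+o(1))\,|v_j|.
\end{equation}

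\medskip
\textbf{Failure of (e)}: Take $\kappa=0$, so that all runs are empty. Then
$\Lcal(p,x^{n_j})\to H$ by \eqref{eq:E}, and \eqref{eq:loss} contradicts (e).

\medskip
\textbf{Failure of (b)}: Take $\kappa>H/\eta$. If $n$ lies between the end of
the $j$th run and the end of the $(j+1)$st, then $E(n)\le E(n_j)$ and
$n\ge\kappa|v_j|$. Hence $\limsup_nE(n)/n\le H/\kappa$. Also, $|v_j|\ge j^2$ by
\eqref{eq:overhead}, so only $o(n)$ runs begin by time $n$.

For $k\ge2$, let $Q_k$ be the $(k+1)$-state SPA that predicts
$(1-1/k)\mathbf 1_0+p/k$ when the last $k$ symbols are all $0$, and predicts $p$
otherwise. Inside a run, its loss is at most $\Lambda$ on each of the first $k$
symbols, and at most $\log\frac k{k-1}$ on each later symbol. Outside the runs,
its loss exceeds that of $p$ only on a nonzero symbol that follows $k$ zeros.
The excess is then $\log k$, and this happens at most $n/k$ times in $x^n$.
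Therefore
\[
\lambda(\xv)\le\Lcal(Q_k,\xv)\le\frac H\kappa+\log\frac k{k-1}+\frac{\log k}k.
\]
Let $k\to\infty$. Using $\kappa\eta>H$ and \eqref{eq:loss}, we obtain
\[
\lambda(\xv)\le\frac H\kappa<\frac{H+\eta}{1+\kappa}\le\Lcal(\hat q,\xv).
\]
So $\hat q$ is not universal.
\end{proof}

\end{document}
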